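# When Should a Processor Watch the Other Queues? Speed Scaling and Load Balancing with Many Servers

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study joint speed scaling and load balancing for $M$ identical servers with Poisson arrivals, exponential workloads, linear holding cost, a smooth strictly convex effort cost, a non-binding speed limit and a cost $d$ per rerouted job. We ask how much is lost if each processor must choose its speed from its own queue length, while routing remains centralized. For all but finitely many $d$, we show that the optimal average cost is $Mg$ plus an excess of one of three kinds. The excess is an explicit multiple of $M^{1/3}$ involving the first zero of the Airy function, or an explicit multiple of $\log M$, or smaller than every power of $1/M$. In the first case local speeds raise it to $\Theta(\sqrt M)$. In the other two they achieve the same asymptotics. Above a critical arrival rate, the first two cases occupy alternating intervals of $d$ until the third takes over. The value of global information is therefore not monotone in the routing cost in general.**

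## I. Introduction

A congested server can respond in two ways. It can work faster, which costs energy, or it can pass jobs to another server, which costs bandwidth and time. Speed control of a single queue is well understood [1], [2]. Lim and Tang [3] combined the two responses in one Markov decision process, motivated by networks of datacenters. For two servers they proved that the optimal speed of a processor is non-decreasing in both queue lengths.

An optimal processor thus reacts to queues that it does not serve. Routers need remote information in any case, but speed scaling is normally a local mechanism, and feeding it remote state is an additional burden. Lim and Tang mention decentralization in general terms as future work. We ask a more specific question. *If the routers see everything, what is gained by letting the processors see the other queues too?* We answer it for a large symmetric network, where the answer depends on the routing cost in an unexpected way.

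Earlier work on joint speed scaling and routing includes static optimization [4] and competitive ratios [5]. The closest many-server result that we know is by Rutten, Zubeldia and Mukherjee [6]. They show that servers can learn, without communication, fixed speeds whose cost is optimal up to $o(M)$. Their model has unit buffers, a prescribed dispatching rule and no routing cost, and a positive fraction of the servers is idle. The effects studied here all lie within an $o(M)$ term. For weakly coupled decision processes, the relaxation of Whittle [7] is accurate up to a bounded or exponentially small total error under non-degeneracy and stability assumptions [8], [9]. We use a relaxation of that type, but its error is unbounded in two of our three regimes.

The growth rates that we find have precedents in pricing and admission control. Kim and Randhawa [10] show that dynamic pricing of a single queue of scale $n$ reduces the loss from order $n^{1/2}$ to order $n^{1/3}$. For a loss system, Balseiro, Ma and Zhang [11] obtain order $n^{1/3}$ up to logarithmic factors when revenue is smooth, and an order between $\log n$ and $\log^2 n$ for discrete valuations. Trunk reservation gives logarithmic losses in overloaded loss networks [12]. Our comparison is between two classes of dynamic policies on an $M$-dimensional state space. The lower bounds must allow arbitrary routing and asymmetric speed rules, and the regime is determined by the optimization itself. We also obtain exact constants for the unrestricted optimum in the two regimes where its excess grows.

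The paper proceeds as follows. Section II defines the model. Section III introduces a one-server equilibrium with cost $g$ and gives an identity for the excess of any policy over $Mg$. Section IV shows how the equilibrium changes with $d$ and prepares the estimates that we need. Section V proves the results in Table I. Section VI gives an example, and Section VII concludes.

TABLE I. Optimal cost minus $Mg$ as $M\to\infty$ (constants are defined in Sections III and V)

| Regime | Unrestricted speeds | Local speeds |
|---|---|---|
| threshold | $\sim 2.338\ldots\,(\beta\kappa^2M)^{1/3}$ | $\Theta(\sqrt M)$ |
| randomized | $\sim\kappa\log M/\log\rho$ | $\sim\kappa\log M/\log\rho$ |
| idle | $O(M^{-k})$ for every $k$ | $O(M^{-k})$ for every $k$ |

## II. Model Formulation

We use the symmetric case of the model in [3]. Jobs arrive at each of $M$ servers in independent Poisson streams of rate $\lambda>0$. Workloads are independent and exponential with mean 1. The state $\mathbf n=(n_1,\dots,n_M)$ lists the numbers of jobs at the servers.

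A stationary policy specifies speeds $\mu_i(\mathbf n)\in[0,\bar\mu]$ and probabilities $\alpha_{ij}(\mathbf n)$ that a job arriving at server $i$ joins server $j$. This assignment costs $d_{ij}$, where $d_{ii}=0$ and $d_{ij}=d\ge0$ for $i\ne j$. Forwarding a job more than once and running an empty server are never useful, so we exclude both. The cost rate is
$$\sum_i\Big(n_i+c(\mu_i)+\lambda\sum_j\alpha_{ij}d_{ij}\Big).$$

We assume that $c\in C^1[0,\infty)\cap C^2(0,\infty)$, $c(0)=c'(0)=0$, $c''>0$ on $(0,\infty)$, and $c'(x)\to\infty$. Every power function with exponent above 1 qualifies. Put
$$\phi(y)=\max_{x\ge0}\,[xy-c(x)],\qquad \psi=\phi'=(c')^{-1},\qquad B(x,y)=c(x)-xy+\phi(y).$$
Both $\phi$ and $\psi$ are increasing bijections of $[0,\infty)$. We have $B\ge0$, with equality only at $x=\psi(y)$. For fixed $y>0$, the function $B(x,y)$ is at least a positive multiple of $(x-\psi(y))^2$ on $[0,\bar\mu]$.

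The cost of a policy is the lower limit of its expected time-average cost, starting from the empty state. Let $z_M^*$ be the infimum over all stationary policies. A policy has *local speeds* if each $\mu_i$ depends only on $n_i$. Different servers may use different functions, these may depend on $M$, and routing is unrestricted. Let $z^{\rm loc}_M\ge z^*_M$ be the infimum over such policies.

If a policy has finite cost, its time-averaged distributions are tight along a subsequence attaining the lower limit. Any limit point is invariant and has no larger cost. For lower bounds we may therefore work with an invariant distribution of finite cost, and $\mathbb E$ denotes expectation under it. If $\mathcal L$ is the generator, then $\mathbb E\,\mathcal Lf=0$ for every $f$ with bounded increments.

Let $q_k$ and $Q_k$ be the numbers of servers with exactly $k$ and at least $k$ jobs. Write $I=q_0$ and $P_i=\mathbb P(I=i)$. If $U(\mathbf n)$ and $D(\mathbf n)$ are the rates at which $I$ increases and decreases, then
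$$\mathbb E[U;I=i]=\mathbb E[D;I=i+1].\tag{1}$$

The data $\lambda,d,c,\bar\mu$ are fixed as $M\to\infty$, and constants $C$ may depend on them. A quantity is *negligible* if it is $O(M^{-k})$ for every $k$, uniformly in any index it carries. We write "negl" for such terms.

## III. Optimality Condition

We first consider one server in a market for jobs. It receives $p$ for importing a job and pays $p+d$ for exporting one.

A *price system* for $d$ consists of numbers $g$ and $0<y_1<y_2<\cdots$ such that, with $p=y_1$,
$$\phi(y_n)=n-g+\lambda\min(y_{n+1},\,p+d),\qquad n\ge1.\tag{2}$$
This is a Bellman equation in which $y_n$ is the marginal cost of the $n$th job. We set
$$\kappa=\lambda p-g,$$
which will be the cost rate of leaving a server idle.

A *flow* consists of a threshold $K\ge1$, a number $\theta\in[0,1]$ and positive speeds $x_1,\dots,x_{K+1}$. The server keeps arrivals that find fewer than $K$ jobs, keeps a fraction $\theta$ of those that find $K$, and exports the rest. It imports only when empty, at the same average rate $r$ at which it exports. Its occupancies $\pi_0,\dots,\pi_{K+1}$ are defined by $\sum_n\pi_n=1$ and
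$$\begin{gathered}x_{n+1}\pi_{n+1}=\lambda\pi_n\quad(1\le n<K),\qquad x_{K+1}\pi_{K+1}=\theta\lambda\pi_K,\\ x_1\pi_1=\lambda\pi_0+r,\qquad r=\lambda\big((1-\theta)\pi_K+\pi_{K+1}\big).\end{gathered}\tag{3}$$
Adding these equations gives $\sum_{n\ge1}x_n\pi_n=\lambda\sum_{n\ge 0}\pi_n$. The normalization is therefore possible, and $\pi_1,\dots,\pi_K>0$. Also
$$\frac{\pi_0}{\pi_K}=\frac{x_1\cdots x_K}{\lambda^K}-\Big(1-\theta+\frac{\theta\lambda}{x_{K+1}}\Big).\tag{4}$$
For now we allow $\pi_0$ to be negative. The cost of the flow is $\mathcal C_d=\sum_{n\ge1}\pi_n(n+c(x_n))+dr$.

A flow *matches* a price system if $x_n=\psi(y_n)$, $y_K\le p+d\le y_{K+1}$, and $\theta=0$ unless $y_{K+1}=p+d$.

*Lemma 1:* Any flow and any price system for $d$ satisfy $\mathcal C_d\ge g+\kappa\pi_0+\pi_1B(x_1,p)$. If they match, then $\mathcal C_d=g+\kappa\pi_0$.

*Proof:* Let $\lambda_n=x_{n+1}\pi_{n+1}$ for $1\le n\le K$, and let $\lambda_{K+1}=0$. Then $0\le\lambda_n\le\lambda\pi_n$ and $r=\sum_{n\ge1}(\lambda\pi_n-\lambda_n)$. By (2),
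$$n+c(x_n)=g+x_ny_n-\lambda\min(y_{n+1},p+d)+B(x_n,y_n).$$
Multiplying by $\pi_n$, summing and using (3) gives
$$\begin{aligned}\mathcal C_d={}&g+\kappa\pi_0+\sum_{n\ge1}\pi_nB(x_n,y_n)\\&+\sum_{n\ge1}\big[\lambda_ny_{n+1}+(\lambda\pi_n-\lambda_n)(p+d)-\lambda\pi_n\min(y_{n+1},p+d)\big].\end{aligned}$$
All summands are non-negative, and they vanish for a matched pair. ■

An *equilibrium* is a matched pair with $\pi_0\ge0$, $\kappa\ge0$ and $\kappa\pi_0=0$. Given two equilibria, apply Lemma 1 to the flow of each and the prices of the other. This shows that they have the same $g$ and $p$. Solving (2) downward from large $n$ then shows that they have the same $y_n$.

We distinguish three mutually exclusive regimes.

- **Threshold:** $\kappa>0$, $\theta=0$, and $p+d\ne y_n$ for all $n\ge2$.
- **Randomized:** $\kappa>0$ and $0<\theta<1$, so that $p+d=y_{K+1}$.
- **Idle:** $\pi_0>0$ and $\theta=0$, so that $\kappa=0$.

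Theorem 1 will show that these cover all but finitely many $d$. In every equilibrium, $x_{K+1}>\sum_nx_n\pi_n=\lambda$. In all statements about the network we assume that the speed limit does not bind, meaning $\bar\mu\ge x_{K+1}$.

We now return to $M$ servers. Given an equilibrium, let $\hat y_n=y_n$ for $n\le K+1$ and $\hat y_n=\phi^{-1}(\phi(y_{K+1})+\frac12)$ for $n\ge K+2$. Define the *regret* of assigning an arrival at $i$ to server $j$ as
$$\varepsilon_{ij}=d_{ij}+\hat y_{n_j+1}-\min(\hat y_{n_i+1},p+d)\ \ge0.$$

*Lemma 2:* If a policy has finite stationary cost $Mg+\Delta$, then
$$\Delta=\mathbb E\Big[\kappa I+\sum_i\big(n_i-K-\tfrac32\big)^++\sum_{i:n_i>0}B(\mu_i,\hat y_{n_i})+\lambda\sum_{i,j}\alpha_{ij}\varepsilon_{ij}\Big].\tag{5}$$
In particular, $z_M^*\ge Mg$.

*Proof:* Add $\mathcal Lw$ to the cost rate, where $w(\mathbf n)=\sum_i\sum_{k\le n_i}\hat y_k$. This does not change the expectation. Apart from its regret terms, an idle server contributes $\lambda p=g+\kappa$. A server with $n\ge1$ jobs contributes
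$$n-\phi(\hat y_n)+\lambda\min(\hat y_{n+1},p+d)+B(\mu_i,\hat y_n).$$
By (2), this equals $g+(n-K-\frac32)^++B(\mu_i,\hat y_n)$. ■

## IV. Structural Properties

### A. Dependence on the Routing Cost

*Theorem 1:* Let $\kappa_0=\lambda c'(\lambda)-c(\lambda)-1$.

(a) If $\kappa_0\le0$, every $d>0$ is in the idle regime. So is $d=0$ if $\kappa_0<0$.

(b) If $\kappa_0>0$, there are finitely many numbers $0<d_1<\dots<d_N$ such that the intervals $[0,d_1),(d_1,d_2),\dots,(d_{N-1},d_N)$ lie alternately in the threshold and randomized regimes. The first is in the threshold regime, and the successive values of $K$ are $1,1,2,2,\dots$. Every $d>d_N$ is in the idle regime.

*Proof:* We construct a curve of matched pairs with $\pi_0=0$ and follow $\kappa$ along it.

Let $t_0=c'(\lambda)$, so that $\phi(t)-\lambda t$ is increasing for $t\ge t_0$. For $\nu\ge1$ and $t\ge t_0$, put $g=\nu-\phi(t)+\lambda t$. Set $y_n=\phi^{-1}(\phi(t)+n-\nu)$ for $n\ge\nu$, and continue downward by
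$$\phi(y_n)=\big[\phi(t)-\lambda t+n-\nu+\lambda\min(y_{n+1},t)\big]^+.$$
This recursion also holds for $n\ge\nu$. By downward induction, each $y_n$ is continuous in $(\nu,t)$, is non-decreasing in $t$, is strictly increasing in $t$ where positive, and tends to infinity with $t$. The sign of $y_n-t$ is that of $n-\nu$. If $y_1>0$, the sequence is strictly increasing in $n$ and forms a price system for $d=t-y_1$.

Let $G_K=\prod_{k\le K}(\psi(y_k)/\lambda)$. For $\nu\in[K,K+1]$ we have $G_K\le1$ at $t=t_0$. Hence $G_K=1$ has a unique root $t_K(\nu)$, which is continuous in $\nu$. At this root $\psi(y_{K+1})>\lambda$, so $t_{K+1}(K+1)<t_K(K+1)$. Join the graphs of $t_1,t_2,\dots$ by downward vertical segments at the integers. This gives a simple curve.

By (4), the matched flow with $\theta=0$ has $\pi_0=0$ on the graph of $t_K$. Inside the vertical segment at $\nu=K+1$ we have $y_{K+1}=t$ and $G_K<1<G_{K+1}$. There (4) gives a $\theta\in(0,1)$ with $\pi_0=0$. Everywhere on the curve $x_1\le\sum_n x_n\pi_n=\lambda$, so $p\le t_0$.

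By Lemma 1, two points of the curve with the same $d$ have the same $g$ and $p$, and hence the same $t$ and $\nu$. Thus $d$ is continuous and injective along the curve. It is non-negative and starts at 0, so it is strictly increasing. It is unbounded, because (2) gives $g\le1+\lambda t$ and hence $\nu\le1+\phi(t_0+d)$.

Next take two points with $d<d'$. The flow at $d'$ has $r>0$, so it costs strictly less at $d$ than at $d'$. Lemma 1 then gives $g<g'$.

The price $p$ is non-increasing along the curve. This is clear on the vertical segments, and $p=t_0$ on the first graph. On the graph of $t_K$ with $K\ge2$, we have $\lambda y_{n+1}=\phi(y_n)+g-n$ for $n<K$. If $p\le p'$ and $g<g'$, then $y_n<y_n'$ for $2\le n\le K$, which contradicts $G_K=G_K'=1$.

It follows that $\kappa$ is continuous and strictly decreasing, with initial value $\phi(t_0)-1=\kappa_0$. While $\kappa\ge0$, equation (2) gives $\phi(y_n)\ge n$, and then $G_K\le1$ bounds $K$. So $\kappa$ eventually becomes negative. In case (b), let $d_N$ be its zero, and let $d_1,\dots,d_{N-1}$ be the values of $d$ at the earlier corners of the curve. This proves the alternation.

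It remains to treat a value of $d$ at which the prices $(\tilde g,\tilde p)$ on the curve have $\tilde\kappa<0$. For $p\ge0$, solve
$$\phi(y_n)=[n+\lambda\min(y_{n+1}-p,d)]^+$$
downward, with $y_n=\phi^{-1}(n+\lambda d)$ for large $n$. Then $y_1$ is continuous and non-increasing in $p$, and positive at $p=0$. So $y_1=p$ for some $p>0$. This gives a price system with $g=\lambda p$ and $\kappa=0$. Match it with the flow having $y_K\le p+d<y_{K+1}$ and $\theta=0$. If $\pi_0\le0$, Lemma 1 would give
$$g\ge\tilde g+\tilde\kappa\pi_0+\pi_1B(x_1,\tilde p)\ge\tilde g\ge g.$$
Then $(g,p)=(\tilde g,\tilde p)$, contrary to $\tilde\kappa<0$. So $\pi_0>0$. ■

### B. Policies with Small Excess Cost

In this subsection the regime is threshold or randomized, so $\pi_0=0$ and $r=x_1\pi_1$. An arrival at a busy server with $n$ jobs has zero regret only if it is treated as follows.

- If $n<K$, it stays.
- If $n>K$, it goes to an idle server.
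- If $n=K$, it goes to an idle server. In the randomized regime it may also stay.

Let $m(\mathbf n)$ be the total rate of assignments with positive regret, and put
$$\mathcal E=I+Q_{K+2}+m+\sum_{i:\,1\le n_i\le K+1}|\mu_i-x_{n_i}|.$$
Define $Z_k=Q_k$ for $2\le k\le K$, and $Z_{K+1}=Q_{K+1}-I$. The last coordinate is chosen so that both zero-regret decisions at length $K$ increase it by one. Let $\mathbf e$ be the vector with entries $e_k=Z_k-M\sum_{j\ge k}\pi_j$ for $2\le k\le K+1$.

*Lemma 3:* Every policy with stationary cost $Mg+\Delta$ satisfies
$$\mathbb E[I+Q_{K+2}+m]\le C\Delta,\qquad \mathbb E\big[\mathcal E^2+|\mathbf e|^2+|\mathcal L\mathbf e|^2\big]\le CM(1+\Delta).$$
In the threshold regime, also $\mathbb EQ_{K+1}\le C\Delta$.

*Proof:* The regret takes finitely many values, so the first bound follows from (5). Since $I+Q_{K+2}+m\le CM$, the quadratic lower bound on $B$ and the Cauchy–Schwarz inequality give $\mathbb E\mathcal E^2\le CM\Delta$.

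With the convention $Z_1=M$,
$$\begin{aligned}\mathcal LZ_k&=\lambda(Z_{k-1}-Z_k)-x_k(Z_k-Z_{k+1})+O(\mathcal E),\qquad2\le k\le K,\\ \mathcal LZ_{K+1}&=\lambda Z_K-x_1(M-Z_2)-x_{K+1}Z_{K+1}+O(\mathcal E).\end{aligned}$$
By (3), the main terms vanish at $\mathbf e=0$. So $\mathcal L\mathbf e=A\mathbf e+O(\mathcal E)$ for a fixed matrix $A$. Its off-diagonal entries are non-negative, and column $k$ sums to $x_{k-1}-x_k<0$. By Gershgorin's theorem, its eigenvalues have negative real parts.

Choose a symmetric $\Sigma$ with $A^{\mathsf T}\Sigma+\Sigma A=-\mathrm{Id}$. Then
$$0=\mathbb E\,\mathcal L(\mathbf e^{\mathsf T}\Sigma\mathbf e)\le-\mathbb E|\mathbf e|^2+C\,\mathbb E[|\mathbf e|\mathcal E]+CM,$$
which gives the second bound.

In the threshold regime, every assignment to a server with $K$ jobs has positive regret. Stationarity of $Q_{K+1}$ therefore gives $\mathbb E\sum_{n_i=K+1}\mu_i\le\mathbb Em$. Since $x+B(x,y_{K+1})$ is bounded away from zero, (5) yields $\mathbb Eq_{K+1}\le C\Delta$. ■

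### C. Reservation Policies

All our upper bounds use one family of policies. It combines threshold transfers [13], dispatching to idle servers [14] and trunk reservation [12]. The parameters are an integer $L\ge0$ and a non-increasing sequence $(R_i)$ with $x_1/2\le x_1R_i\le(x_1+x_2)/2$.

1) A server with one job runs at speed $x_1R_I$. A server with $n\ge2$ jobs runs at speed $x_{\min(n,K+1)}$.
2) An arrival that finds $n$ jobs is sent to an idle server if $n>K$ and $I>0$, or if $n=K$ and $I>L$. Otherwise it stays.

We take $L=0$ except in the randomized regime. The speeds are local when $R\equiv1$. Write
$$\Pi=\sum_{k=1}^K\pi_k,\qquad X=\sum_{k=1}^Kx_k\pi_k,\qquad \Phi=\lambda\mathbb E[Q_K;I=0]\le\lambda MP_0.$$

*Lemma 4:* A reservation policy has a unique invariant distribution. There is a $u\ge0$ with $\mathbb Eq_k=uM\pi_k$ for $1\le k\le K$, and
$$M=\mathbb EI+uM\Pi+\mathbb EQ_{K+1},\tag{6}$$
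$$\lambda M=uMX+x_{K+1}\mathbb EQ_{K+1}+x_1\mathbb E[(R_I-1)q_1],\tag{7}$$
$$\Phi\le x_{K+1}\mathbb EQ_{K+1}\le\lambda M\,\mathbb P(I\le L),\tag{8}$$
$$\Delta\le\kappa\,\mathbb EI+\mathbb E[q_1B(x_1R_I,p)]+C\Phi.\tag{9}$$

*Proof:* Jobs are transferred only to idle servers, so
$$\mathcal L\sum_in_i^2\le CM-2(x_{K+1}-\lambda)\sum_in_i.$$
The empty state is reachable from every state. Foster's criterion gives a unique invariant distribution with finite mean.

For $2\le k\le K$, stationarity of $Q_k$ gives $\lambda\mathbb Eq_{k-1}=x_k\mathbb Eq_k$, which yields $u$. Equation (6) counts servers, and (7) equates the arrival and departure rates.

For $k\ge K+1$, stationarity of $\sum_i(n_i-k+1)^+$ shows that $x_{K+1}\mathbb EQ_k$ is the rate at which jobs join servers holding at least $k-1$ jobs. This gives (8), and also
$$\mathbb EQ_k\le(\lambda/x_{K+1})\,\mathbb EQ_{k-1}\quad(k\ge K+1),\qquad x_{K+1}\mathbb EQ_{K+2}\le\Phi.\tag{10}$$

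In (5), positive regrets are bounded and occur at mean rate at most $\Phi$. The holding and speed terms of servers with at least $K+2$ jobs contribute at most $C\sum_{k\ge K+2}\mathbb EQ_k\le C\Phi$. This proves (9). ■

*Lemma 5:* Uniformly over reservation policies and $1\le k\le K+1$, we have $\operatorname{Var}Q_k\le CM$, and $\mathbb P(|Q_k-\mathbb EQ_k|>M^{0.6})$ is negligible.

The proof is a coupling argument, given in the appendix. The lemma also applies to $I=M-Q_1$.

## V. Bounds and Approximation

### A. Threshold Regime with Unrestricted Speeds

Here $\Pi=1$, $X=\lambda$ and $r=x_1\pi_1=\lambda\pi_K$. Each idle server costs $\kappa$ per unit time, but running out of idle servers causes regret at a rate of order $M$. The optimal compromise uses the speeds to keep $I$ small and positive.

Let $-a=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. Define
$$\beta=2\pi_1x_1^2c''(x_1),\qquad\gamma=a(\beta\kappa^2)^{1/3},\qquad\xi(s)=\mathrm{Ai}\big((\kappa/\beta)^{1/3}s-a\big).$$
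Then $\xi(0)=0$, $\xi>0$ on $(0,\infty)$, and
$$-\beta\xi''+\kappa s\xi=\gamma\xi.\tag{11}$$
We use the following standard facts. Both $\xi$ and $\xi'$ decay faster than exponentially. The ratio $\xi'/\xi$ decreases from $+\infty$ to $-\infty$ and is $O(\sqrt s)$ at infinity. Its monotonicity follows from $\mathrm{Ai}'(x)^2-x\mathrm{Ai}(x)^2=\int_x^\infty\mathrm{Ai}^2$.

*Theorem 2:* In the threshold regime,
$$z_M^*=Mg+(\gamma+o(1))M^{1/3}.$$
This is achieved by reservation policies, in which only processors holding exactly one job use remote information, and they use only $I$.

*Proof:* Put $\ell=M^{1/3}$.

*Lower bound.* It suffices to consider a sequence of policies with $\Delta=O(\ell)$, along which $\Delta/\ell$ converges. Define
$$v=\sum_{i:n_i=1}(\mu_i-x_1),\qquad b=x_1(M-Z_2)-\lambda Z_K.$$
The quantity $b$ is a linear function of $\mathbf e$. We have $U=x_1q_1+v$ and $D=\lambda Q_K+O(I+m)$, so
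$$U-D=v+b+O(I+m).$$
Thus the drift of $I$ has a part $v$ from the current speeds and a part $b$ from the queue lengths. A policy can influence both, and we must show that $b$ does not help.

By Lemma 3,
$$\mathbb E[I+m]=O(\ell),\qquad\mathbb E[v^2+b^2]=O(\ell^4),\qquad\mathbb E|\mathcal Lb|+\mathbb E|U+D-2rM|=O(\ell^2).$$
Along a subsequence, $(I/\ell,v/\ell^2,b/\ell^2)$ converges in distribution to some $(S,Y,W)$. Here $S\ge0$ is integrable, and $Y,W$ are square integrable.

By convexity, $\sum_{n_i=1}B(\mu_i,p)\ge q_1B(x_1+v/q_1,p)$. Also $q_1/M\to\pi_1$ and $v/q_1\to0$ in probability. Since $c''(x_1)/(2\pi_1)=\beta/(4r^2)$, equation (5) and Fatou's lemma give
$$\lim\frac\Delta\ell\ge\mathbb E\Big[\kappa S+\frac{\beta}{4r^2}Y^2\Big].\tag{12}$$

Let $f$ and $\chi$ be bounded smooth functions with bounded derivatives. Taylor's theorem gives
$$\begin{aligned}\mathcal Lf(I/\ell)&=\frac{U-D}{\ell}f'(I/\ell)+\frac{U+D}{2\ell^2}f''(I/\ell)+O(1),\\ \mathcal L\chi(b/\ell^2)&=O\big(|\mathcal Lb|/\ell^2+M/\ell^4\big).\end{aligned}$$
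The cross term in the generator of the product is $O(M/\ell^3)=O(1)$. Divide the identity $\mathbb E\,\mathcal L[\chi(b/\ell^2)f(I/\ell)]=0$ by $\ell$ and pass to the limit, using the second moment bounds for uniform integrability. With $V=Y+W$ we obtain
$$\mathbb E\big[\chi(W)\big(Vf'(S)+rf''(S)\big)\big]=0.\tag{13}$$

Take $f(s)=T\sin(s/T)$ and let $T\to\infty$. This gives $\mathbb E[V\mid W]=0$, and hence
$$\mathbb EY^2=\mathbb EV^2+\mathbb EW^2\ge\mathbb EV^2.$$

We finish with the classical logarithmic substitution for Riccati equations. Fix $\eta>0$, and take $\chi=1$ and
$$f'(s)=-\frac\beta r\,\frac{\xi'(s+\eta)}{\xi(s+\eta)}.$$
Then $f'=O(1+\sqrt s)$ and $f''=O(1+s)$. So (13) extends to this $f$ by cutting off $f'$ and using dominated convergence. Adding (13) to (12) and minimizing over $V$ pointwise gives
$$\lim\frac\Delta\ell\ge\mathbb E\Big[\kappa S-\frac{r^2}\beta f'(S)^2+rf''(S)\Big]=\mathbb E\Big[\kappa S-\beta\frac{\xi''}{\xi}(S+\eta)\Big]=\gamma-\kappa\eta.$$
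Now let $\eta\to0$.

*Upper bound.* We choose $R$ so that $I/\ell$ has limiting density proportional to $\xi^2$. Put $\Lambda=\log M$, and read $\xi'/\xi$ as $+\infty$ at non-positive arguments. Define
$$\zeta(s)=\max\Big\{-\Lambda,\ \min\Big\{\Lambda^3,\ 2\frac{\xi'}{\xi}\Big(s-\frac1\Lambda\Big)\Big\}\Big\}.$$
Let $F>0$ solve $F'=\zeta F$, normalized to equal $\xi(s-1/\Lambda)^2$ on the interval where neither truncation is active. Set
$$R_i=\frac{F((i+1)/\ell)}{F(i/\ell)}.$$
This sequence is non-increasing, and $-\Lambda/\ell\le\log R_i\le\Lambda^3/\ell$. With $L=0$ it defines a reservation policy for large $M$.

Let $J=\mathbb E[I+Q_{K+1}]$. By (6), $uM=M-J$. In (1) we have $U=x_1R_Iq_1$, and $D=\lambda(I+Q_K)$ when $I\ge1$. Lemma 5 therefore gives
$$\big(r(M-J)+O(M^{0.6})\big)R_iP_i=\big(r(M-J)+\lambda J+O(M^{0.6})\big)P_{i+1}+\text{negl}.\tag{14}$$
We use this relation three times.

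First, $r\le\lambda$ implies $r(M-J)+\lambda J\ge rM$. So $P_{i+1}\le(1+O(M^{-0.4}))R_iP_i+\text{negl}$. For $i\ge C\ell$ we have $R_i\le e^{-2/\ell}$, and hence $P_{i+1}\le e^{-1/\ell}P_i+\text{negl}$. Thus $\mathbb P(I>\ell\Lambda^2)$ is negligible.

Second, (6) and (7) give
$$(x_{K+1}-\lambda)\,\mathbb EQ_{K+1}=\lambda\mathbb EI-x_1\mathbb E[(R_I-1)q_1].\tag{15}$$
The right side is at most $C\ell^2\Lambda$, so $J/M=O(\Lambda/\ell)$. For $i+1\le\ell/\Lambda$ we have $R_i=e^{\Lambda^3/\ell}$, and (14) gives $P_i\le e^{-\Lambda^3/(2\ell)}P_{i+1}+\text{negl}$. Iterating shows that $P_0$ is negligible. By (8), so are $\Phi$ and $\mathbb EQ_{K+1}$.

Third, we now know that $J=O(\ell\Lambda^2)$. So (14) becomes
$$P_{i+1}=(1+O(M^{-0.4}))R_iP_i+\text{negl}.$$
Iterate in both directions from an index maximizing $F(i/\ell)$, so that the factors $R_i^{\pm1}$ never enlarge the negligible terms. Since $\ell\Lambda^2M^{-0.4}\to0$, we obtain a number $\omega_M$ such that
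$$P_i=(1+o(1))\,\omega_MF(i/\ell)+\text{negl}\qquad\text{uniformly for }i\le\ell\Lambda^2.\tag{16}$$

As $M\to\infty$, we have $F\to\xi^2$ and $\zeta^2F\to4\xi'^2$ on $(0,\infty)$. Both functions are at most $Ce^{-2s}$. This is clear on the untruncated interval. To its left they are below their values at its left endpoint, and to its right they decay at rate $\Lambda$. Moreover, $F$ changes by a factor $1+o(1)$ over each cell $[i/\ell,(i+1)/\ell]$, and
$$(\log R_i)^2\le\frac1\ell\int_{i/\ell}^{(i+1)/\ell}\zeta^2.$$
Dominated convergence and (16) give, with integrals over $(0,\infty)$,
$$\mathbb EI=(1+o(1))\,\ell\,\frac{\int s\xi^2}{\int\xi^2},\qquad\mathbb E(\log R_I)^2\le(1+o(1))\frac{4\int\xi'^2}{\ell^2\int\xi^2}.$$

Outside an event of negligible probability, $q_1=(1+o(1))M\pi_1$. On that set $q_1B(x_1R_I,p)=(1+o(1))\frac14\beta M(\log R_I)^2$. By (9),
$$\Delta\le(1+o(1))\,\ell\,\frac{\int(\kappa s\xi^2+\beta\xi'^2)}{\int\xi^2}=(\gamma+o(1))\ell.$$
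The last equality follows from (11) by integration by parts. ■

### B. Threshold Regime with Local Speeds

With local speeds, the routers might still try to steer $I$ by choosing between fast and slow idle servers. The next theorem shows that no such scheme improves on the order $\sqrt M$.

*Theorem 3:* In the threshold regime, $z_M^{\rm loc}=Mg+\Theta(\sqrt M)$. Consequently $z_M^{\rm loc}-z_M^*=\Theta(\sqrt M)$.

*Proof:* For the upper bound take $R\equiv1$ and $L=0$. By (15), (8) and (9), $\Delta\le C\,\mathbb EI$. Let $\tilde b=x_1q_1-\lambda(I+Q_K)$, which is the drift of $I$ when $I\ge1$. By Lemma 4, its mean is $-\lambda\mathbb E[I+Q_{K+1}]$. Lemma 5 gives
$$0=\mathbb E\,\mathcal L(I^2)\le2\,\mathbb EI\,\mathbb E\tilde b+2\operatorname{Cov}(I,\tilde b)+CM\le-2\lambda(\mathbb EI)^2+CM.$$
Hence $\Delta=O(\sqrt M)$.

For the lower bound, take any policy with local speeds $\mu_i(\cdot)$ and $\Delta\le\sqrt M$. Let $\mathcal A_i$ be the generator of the birth-death chain on $\{1,\dots,K\}$ with birth rate $\lambda$ at $n<K$ and death rate $\mu_i(n)$ at $n>1$. For $0\le t\le1$ define
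$$f_i(n)=\mu_i(1)\mathbf 1\{n=1\}-\lambda\mathbf 1\{n=K\},\qquad h_i(t,\cdot)=\int_0^{1-t}e^{s\mathcal A_i}f_i\,ds.$$
Thus $h_i$ predicts the net number of idle servers that server $i$ will create by time 1. It satisfies $|h_i|\le\lambda+\bar\mu$ and $\partial_th_i+\mathcal A_ih_i+f_i=0$. Extend it by $h_i(t,0)=h_i(t,1)$ and $h_i(t,n)=h_i(t,K)$ for $n>K$, and put
$$H(t,\mathbf n)=I+\sum_ih_i(t,n_i).$$

Consider a server with $1\le n_i\le K$. A completion at length 1 raises $H$ by one. A transfer from length $K$ to an idle server lowers $H$ by one. If the server's arrivals are assigned with zero regret, its contribution to $(\partial_t+\mathcal L)H$ is therefore $\partial_th_i+\mathcal A_ih_i+f_i=0$. It follows that
$$|(\partial_t+\mathcal L)H|\le C(I+Q_{K+1}+m).$$

Run the system in stationarity, and let
$$\Xi=I(1)-\int_0^1(\partial_t+\mathcal L)H(t,\mathbf n(t))\,dt,\qquad\Psi=\Xi-H(0,\mathbf n(0)).$$
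By Dynkin's formula, $\Psi$ is the value at time 1 of a martingale starting from zero. In particular $H(0,\mathbf n(0))=\mathbb E[\Xi\mid\mathbf n(0)]$. Lemma 3 gives
$$\mathbb E|\Psi|\le2\,\mathbb E|\Xi|\le C\Delta.$$

On the other hand, the martingale jumps by 1 at every completion at length 1. So $\mathbb E\Psi^2\ge\mathbb EU=(r+o(1))M$, again by Lemma 3. Its jumps are bounded and occur at rate at most $CM$, so the Burkholder–Davis–Gundy inequality gives $\mathbb E\Psi^4\le CM^2$. By Hölder's inequality,
$$\mathbb E|\Psi|\ge\frac{(\mathbb E\Psi^2)^{3/2}}{(\mathbb E\Psi^4)^{1/2}}\ge\frac{\sqrt M}{C}.$$
Comparing the two bounds on $\mathbb E|\Psi|$ completes the proof. ■

### C. Randomized Regime

A server with $K$ jobs is now indifferent between keeping and exporting an arrival. The routers can use this choice to push $I$ in either direction without regret. Let
$$\rho=\frac{r}{\lambda\pi_{K+1}}=1+\frac{(1-\theta)x_{K+1}}{\theta\lambda}>1.$$

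*Theorem 4:* In the randomized regime, both $z_M^*$ and $z_M^{\rm loc}$ equal
$$Mg+(1+o(1))\,\frac{\kappa\log M}{\log\rho}.$$

*Proof:* For the lower bound, consider any policy with $\Delta\le\log^2M$. From Section IV-B,
$$U\le rM+C(|\mathbf e|+\mathcal E),\qquad D\ge\lambda Q_{K+1}-m\ge rM/\rho-C(|\mathbf e|+\mathcal E).$$
Fix $\rho'>\rho$, and choose $\eta\in(0,r/\rho)$ with $(r+\eta)/(r/\rho-\eta)\le\rho'$. By Lemma 3 and Chebyshev's inequality, the bounds $U\le(r+\eta)M$ and $D\ge(r/\rho-\eta)M$ hold outside an event of probability $\epsilon_M=O(\log^2M/M)$.

Since $D=0$ when $I=0$, we have $P_0\le\epsilon_M$. Equation (1) gives $P_{i+1}\le\rho'P_i+O(\epsilon_M)$. Therefore $\mathbb P(I\le j)=O(\rho'^{\,j}\epsilon_M)$. For fixed $\eta'\in(0,1)$, this tends to zero at $j=(1-\eta')\log M/\log\rho'$. As $\Delta\ge\kappa\mathbb EI$, the lower bound follows on letting $\eta'\to0$ and $\rho'\to\rho$.

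For the upper bound, fix $\eta>0$ and take $R\equiv1$ and $L=\lceil(1+\eta)\log M/\log\rho\rceil$. This policy has local speeds. We have
$$\Pi+\pi_{K+1}=1,\qquad X+x_{K+1}\pi_{K+1}=\lambda,$$
and so $X<\lambda\Pi$.

We first show that $\mathbb EI=o(M)$. Otherwise, along a subsequence, Lemma 5 makes $\mathbb P(I\le L)$ negligible, and (8) does the same for $\mathbb EQ_{K+1}$. Then (6) and (7) give $\lambda=uX+o(1)\le X/\Pi+o(1)$, a contradiction.

Equations (6) and (7) now form a linear system for $(u,\mathbb EQ_{K+1}/M)$, with determinant $x_{K+1}\Pi-X>0$. Its solution tends to $(1,\pi_{K+1})$. By Lemma 5, outside an event of negligible probability,
$$\frac UM=r+o(1),\qquad\frac DM=\begin{cases}r/\rho+o(1),&1\le I\le L,\\ r+\theta\lambda\pi_K+o(1),&I>L.\end{cases}$$
Equation (1) gives $P_0\le(\rho-o(1))^{-L}+\text{negl}=o(1/M)$. It also gives geometric decay of $P_i$ above $L$, up to negligible terms, so $\mathbb EI\le L+O(1)$. By (9), $\Delta\le\kappa L+O(1)$. Finally let $\eta\to0$. ■

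### D. Idle Regime

*Theorem 5:* In the idle regime, $z_M^*-Mg$ and $z_M^{\rm loc}-Mg$ are non-negative and negligible.

*Proof:* Take $R\equiv1$ and $L=0$. Here $\Pi=1-\pi_0$ and $X=\lambda$. By (7), $x_{K+1}\mathbb EQ_{K+1}=(1-u)\lambda M$, so $u\in[0,1]$. By (6),
$$\frac{\mathbb EI}M=u\pi_0+(1-u)\Big(1-\frac\lambda{x_{K+1}}\Big),$$
which is bounded away from zero. Lemma 5 shows that $P_0$ is negligible. Since $\kappa=0$, the claim follows from (9) and Lemma 2. ■

## VI. Example with Quadratic Effort Cost

Take $c(x)=x^2/2$, the effort cost used in the experiments of [3]. Then $\kappa_0=\lambda^2/2-1$. If $\lambda<\sqrt2$, remote information has negligible value to the processors at every routing cost.

Suppose that $\lambda>\sqrt2$. On the first graph in the proof of Theorem 1,
$$K=1,\quad\pi_1=1,\quad x_1=p=\lambda,\quad y_2=\sqrt{\lambda^2+2},\quad g=1+\tfrac12\lambda^2+\lambda d.$$
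Hence, for $0\le d<\min\{\sqrt{\lambda^2+2}-\lambda,\ \lambda/2-1/\lambda\}$,
$$z_M^*=M\big(1+\tfrac12\lambda^2+\lambda d\big)+(a+o(1))\Big[2\lambda^2\big(\tfrac12\lambda^2-1-\lambda d\big)^2M\Big]^{1/3}.$$

On the following vertical segment, $(p+d)^2-p^2=2$. The segment ends when $p(p+d)=\lambda^2$, that is, when $d^2=2\sqrt{1+\lambda^4}-2\lambda^2$. For $\lambda=5$ this gives $d_1\approx0.1962$ and $d_2\approx0.2000$, and $\kappa$ is still positive at $d_2$. The loss $z_M^{\rm loc}-z_M^*$ is then

- $\Theta(\sqrt M)$ for $d<d_1$,
- $o(\log M)$ on the narrow interval $(d_1,d_2)$,
- $\Theta(\sqrt M)$ again just above $d_2$.

The number of alternations is unbounded as $\lambda$ grows. To see this, fix $K$ and consider the part of the curve with $\nu\le K+1$. There $t\ge\lambda$, and the gaps $\delta_n=(t-y_n)^+$ satisfy $\delta_{K+1}=0$ and $\delta_n\le2K/\lambda+2\delta_{n+1}$. So $d=\delta_1=O(1/\lambda)$. It follows that $\kappa=t^2/2-\nu-\lambda d$ is positive on this whole part of the curve for large $\lambda$.

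## VII. Conclusion

In a large symmetric network, the value of showing processors the other queues is determined by a one-server equilibrium. If that equilibrium leaves servers idle, the value is negligible. If it makes some routers indifferent, routing can regulate the number of idle servers, and the value is $o(\log M)$. In the threshold regime the speeds must do this work. Broadcasting the number of idle servers then reduces the excess cost from order $\sqrt M$ to $\gamma M^{1/3}$, and no further information improves the constant.

Several questions remain open. We have not treated the finitely many routing costs at which the regime changes, and Theorem 3 gives an order without a constant. Our proofs also require identical servers, a uniform routing cost and a smooth effort cost. Geographic routing costs and finite sets of speeds, both allowed in [3], may produce further regimes.

## VIII. Appendix

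### A. Proof of Lemma 5

Deriving concentration from a coupling of adjacent states is a known method [15], [16]. Our coupling does not contract in long queues, so we give the full argument.

*The coupling.* We identify states that differ by a permutation of the servers. Consider two copies of the system, where the upper copy has one extra job at a server $j$. Let $k$ be the length of that queue in the upper copy, and call it the *level*. The copies share their arrivals. Completions at a server occur jointly at the smaller of its two speeds, and in one copy alone at the difference. When both copies transfer a job, they use the same idle server.

If $k\ge2$, the copies have the same idle servers, so only events at $j$ affect the difference.

- A joint completion lowers $k$ by one.
- The upper speed is at least the lower speed, and a completion in the upper copy alone merges the copies.
- An arrival kept by both copies raises $k$ by one. An arrival transferred by both leaves $k$ unchanged.
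- An arrival transferred only by the upper copy resets $k$ to 1. This requires $k\le K+1$. A transfer by the lower copy alone is impossible.

If $k=1$, the upper copy has one idle server fewer. Since $R$ is non-increasing, its servers with one job run at least as fast.

- A completion in the upper copy alone, at $j$ or at another server with one job, merges the copies up to a permutation.
- An arrival at $j$ leads to level 1 or 2.
- An arrival at $i\ne j$ is treated alike by both copies, or is transferred only by the lower copy. In the latter case we send it to $j$, and the new level is $n_i+1$.

Thus the copies differ by exactly one job until they merge, at a time $\tau$. Whenever $k\le K+1$, they merge at rate at least
$$\delta=\tfrac12\min\{x_1,\ x_2-x_1,\ \dots,\ x_{K+1}-x_K\}>0.$$

*The variance.* Let $f$ be one of $Q_1,\dots,Q_{K+1}$, and let $f_t(\mathbf n)=\mathbb E[f(\mathbf n(t))\mid\mathbf n(0)=\mathbf n]$. For adjacent states $\mathbf n,\mathbf n'$,
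$$|f_t(\mathbf n')-f_t(\mathbf n)|\le\mathbb P_{\mathbf n,\mathbf n'}(\tau>t,\ k(t)\le K+1)\le1.$$
By the bound on the merging rate, the integral of the middle term over $t\ge T$ is at most $\mathbb P_{\mathbf n,\mathbf n'}(\tau>T)/\delta$.

Write $\mathcal L(\mathbf n,\mathbf n')$ for the transition rates. In stationarity,
$$-\frac{d}{dt}\mathbb Ef_t^2=\mathbb E\sum_{\mathbf n'\ne\mathbf n}\mathcal L(\mathbf n,\mathbf n')\big(f_t(\mathbf n')-f_t(\mathbf n)\big)^2.$$
Since $f_t\to\mathbb Ef$ boundedly, integration gives
$$\operatorname{Var}f_T\le\frac1\delta\,\mathbb E\sum_{\mathbf n'\ne\mathbf n}\mathcal L(\mathbf n,\mathbf n')\,\mathbb P_{\mathbf n,\mathbf n'}(\tau>T).\tag{17}$$
Taking $T=0$ proves $\operatorname{Var}f\le CM$.

*The tail.* Now take $T=M^{0.1}$ and $h=\lceil\log^2M\rceil$. Let $\sigma$ be the first time that the stationary copy, started from $\mathbf n$, has a queue longer than $h$. Then $\mathbb P(\sigma\le T)\le(1+\lambda T)\mathbb EQ_h$, which is negligible by (10).

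Give an unmerged pair the weight
$$k+h\mathbf 1\{k=1\}+(\lambda+\bar\mu+1)h/\delta,$$
and give a merged pair weight zero. Before $\tau\wedge\sigma$ the weight is at most $Ch$, and its drift is at most $-\min(1,x_{K+1}-\lambda)$. There are three cases.

- If $k=1$, the new level is at most $h+1$, so no jump increases the weight. Merging gives drift at most $-h$.
- If $2\le k\le K+1$, increases are at most $h$ and have total rate at most $\lambda+\bar\mu$. Together with merging, the drift is at most $-h$.
- If $k\ge K+2$, the level rises at rate at most $\lambda$ and falls at rate $x_{K+1}$.

So $\tau\wedge\sigma$ has mean at most $Ch$ from every starting pair. Markov's inequality and the Markov property give $\mathbb P(\tau\wedge\sigma>T)\le2^{-\lfloor T/(2Ch)\rfloor}$. By (17), $\operatorname{Var}f_T$ is negligible. Hence $|f_T(\mathbf n(0))-\mathbb Ef|\le1$ outside an event of negligible probability.

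Finally, $f_{T-t}(\mathbf n(t))$ is a martingale on $[0,T]$. Its jumps have size at most 1, and its predictable quadratic variation is at most $CMT$. Bernstein's inequality for martingales gives
$$\mathbb P\big(|f(\mathbf n(T))-f_T(\mathbf n(0))|>s\big)\le2\exp\Big(-\frac{s^2}{2(CMT+s)}\Big).$$
At $s=M^{0.6}/2$ this is negligible. Since $\mathbf n(T)$ has the invariant distribution, the lemma follows. ■
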